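# Spike Selection from Marginals of Every Order: Limits of the Hybrid Factored Frontier Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hybrid Factored Frontier algorithm (HFF) for Dynamic Bayesian Networks (DBNs) tracks a few global states, called spikes, which it selects by thresholding single-variable marginals. We ask how far this step can be improved when the exact joint marginals of every $k$ variables are available. The cost of a selection rule is the number of spikes it must return, in the worst case, to include every state of probability at least $\eta$. We fix $k$, $\eta$ and the domain size, and let the number $n$ of variables grow.

We determine the cost of thresholding for all $k$ and $\eta$. It is exponential if $\eta\le 2^{-k}$. Otherwise it is $\Theta(n^j)$, where $j$ is the largest integer in $[0,k/2]$ with $(j/k)^j(1-j/k)^{k-j}\ge\eta$. In this second range, every rule that sees only the marginals costs $\Omega(n^{\lfloor j/4\rfloor})$. If also $k\ge17j^2$, the optimal cost lies between $\Omega(n^{\lceil j/2\rceil-1})$ and $O(n^{\lceil j/2\rceil})$, so the best possible saving is about a square root. For each $k\ge2$ we also find the optimal exponent asymptotically as $\eta\to0$, and for each $k$ the exact level above which boundedly many spikes suffice. The lower bounds arise after one step of a DBN whose in-degree does not depend on $n$.

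## 1. Introduction

The differential equations of a biochemical pathway can be approximated by a DBN [2]. Such a model has exponentially many global states, so its distribution is usually propagated in factored form, as in the Factored Frontier and Boyen–Koller algorithms [3, 4]. Palaniappan, Akshay, Liu, Genest and Thiagarajan [1] proposed HFF, which in addition stores the probabilities of selected states called spikes.

The spikes are meant to include the probable states. At most $1/\eta$ states have probability $\eta$ or more, but HFF has to locate them from the marginals. It keeps every state whose $n$ marginal probabilities all reach a threshold $\eta$. It is argued in [1] that few states pass such a test, and for $\eta>1/2$ at most one does. At $\eta=1/2$, however, all $2^n$ states of $n$ fair bits pass.

A natural remedy is to use the joint marginals of $k$ variables. For fixed $k$ and in-degree, these can be computed from HFF's previous belief state in polynomial time. We study what they can achieve.

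Suppose first that we keep thresholding. We show that the number of spikes is then polynomial exactly when $\eta>2^{-k}$. Its exponent $j$ is always an integer, and it jumps at the levels $(j/k)^j(1-j/k)^{k-j}$ (Theorem 4).

Next suppose that the marginals may be processed in any way at all. We construct $\binom nr$ DBNs that have identical marginals of order $k$ and different probable states, and we complement this with upper bounds. For $k\ge17j^2$, the two together place the optimal exponent within one of $j/2$ (Theorem 10 and Corollary 11). For example, let $\eta=k^{-a}$, where $a>0$ is not an integer and $k$ is large in terms of $a$. Then thresholding costs $\Theta(n^{\lfloor a\rfloor})$ and the best rule costs $\Theta(n^{\lfloor a/2\rfloor})$.

We also treat the two ends of the range of $\eta$. For $k\ge2$ the optimal cost is polynomial at every $\eta>0$. As $\eta\to0$, its exponent is asymptotic to $\frac14(d!/\eta)^{1/d}$ for $k=2d$ and to $\frac14(d!/(2\eta))^{1/d}$ for $k=2d+1$ (Theorem 12). At the other end, the cost is bounded precisely above an explicit level of order $k^{-2}$ (Theorem 13).

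### 1.1. Related work

The analysis in [1] gives no lower bound on the number of spikes. Later work on pathway models uses overlapping clusters of variables to approximate the distribution [5]. We know of no published bounds on how many candidates for the probable states such information leaves.

For thresholding, the best earlier bound we know at a general $\eta>2^{-k}$ is $O(n^{k-1})$. It follows from the Sauer–Shelah lemma [6, 7], because the selected states cannot shatter $k$ bits. Theorem 4 at least halves this exponent and is tight at every $\eta$. The closest work is that of Alon, Moran, Schefler and Yehudayoff [8], whose fractional clique number expresses the same threshold condition. They study how the level varies with $k$, whereas we count states as $n$ grows. Corollary 5 gives a sharp growth exponent in terms of their dimension.

Several of our tools have known origins. The depth-one case of Lemma 1 is the theorem of Balogh and Bollobás on unavoidable traces [9]; see [10] for recent bounds. The general case is a finite form of the connection between growth rates and Shelah's rank in [11], and a similar splitting argument appears in [8]. The duality between equal marginals and low-degree polynomials is central to [12]. Peled, Yadin and Yehudayoff [13] use the moment problem to bound one atom of a $k$-wise independent distribution. Here the marginals are arbitrary and must accommodate many different atoms. The one-variable estimates in Theorem 10 use classical methods for incomplete polynomials, see [14]. Quadratic gains from Chebyshev polynomials are familiar from [15] and from quantum search [16].

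### 1.2. Plan of the paper

Section 2 defines the selection problem. Section 3 analyzes thresholding. Section 4 treats arbitrary rules and translates the lower bounds into errors of the belief state. Section 5 discusses what remains open.

## 2. Spike selection in DBNs

A DBN has $n$ variables with values in a set $V$ of size $K\ge2$. They are independent at time $0$. At each later time they are drawn independently given the previous state, each from a conditional probability table (CPT) that reads only its parents.

Let $P$ be the result of applying one exact step to the current belief state. HFF chooses a set $S$ of spikes and weights $0\le B_H\le P$ supported on $S$, of total mass $\alpha$. It replaces $P$ by
$$B(u)=B_H(u)+(1-\alpha)\prod_i M_H(i,u_i),\tag{1}$$
where $M_H$ gives the single-variable marginals of $(P-B_H)/(1-\alpha)$. Our subject is the choice of $S$.

Fix $k\ge1$ and $0<\eta\le1$, and let $n\ge k$. The *marginals of order $k$* are the probabilities $P(X_I=u_I)$ with $|I|\le k$. We write $Q\sim_kP$ if $Q$ and $P$ agree on all of them. Define
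$$S(P)=\{u: P(X_I=u_I)\ge\eta\text{ whenever }|I|\le k\},$$
$$S^*(P)=\{u: Q(u)\ge\eta\text{ for some }Q\sim_kP\}.$$

The set $S(P)$ is the output of the *threshold rule*. For $k=1$ it is the set chosen in Step 2 of HFF, up to ties.

The set $S^*(P)$ is the output of the *optimal rule*. Indeed, it depends only on the marginals, and any rule that sees only the marginals and never misses a state of probability at least $\eta$ must return all of it. Clearly $S^*(P)\subseteq S(P)$. The two costs are
$$\tau_k(n,\eta)=\max_P|S(P)|,\qquad \sigma_k(n,\eta)=\max_P|S^*(P)|,$$
where $P$ ranges over distributions on $V^n$. Constants in asymptotic bounds in $n$ may depend on $k$, $\eta$ and $K$.

It suffices to treat $V=\{0,1\}$. Lower bounds extend to larger domains by using only two values. For upper bounds, encode each value by $\lceil\log_2K\rceil$ bits. Any $k$ bits depend on at most $k$ variables, so $S(P)$ and $S^*(P)$ embed in the corresponding sets of the encoded distribution.

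For real $0\le j\le N$ we write
$$\lambda(N,j)=\max_{0\le p\le1}p^j(1-p)^{N-j}=(j/N)^j(1-j/N)^{N-j},$$
with $\lambda(N,0)=1$. As $j$ runs from $0$ to $N/2$, this decreases strictly from $1$ to $2^{-N}$.

## 3. The threshold rule

All our upper bounds follow one plan. A large set of states contains a wide tree, and averaging over the leaves of that tree bounds $\eta$.

### 3.1. Trees in large sets of states

A *literal* is a function of the form $x\mapsto x_a$ or $x\mapsto1-x_a$. Let $L\subseteq\{0,1\}^n$.

- A *chain of length $m$* in $L$ consists of literals $z_1,\dots,z_m$ and states $u^1,\dots,u^m\in L$ such that $z_a(u^b)=1$ if and only if $a\ge b$.
- An *$(r,m)$-tree* in $L$ is a complete $m$-ary tree of depth $r$, with a literal $z_w$ at each non-root node $w$ and a state of $L$ at each leaf. If $u$ is the state of a leaf at or below $w$, we require $z_w(u)=1$, and $z_{w'}(u)=0$ for every sibling $w'$ of $w$.

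**Lemma 1.** *For $r\ge1$ and $m\ge2$ there is a constant $C$ such that every $L\subseteq\{0,1\}^n$ with $|L|\ge Cn^{r-1}$ contains a chain of length $m$ or an $(r,m)$-tree.*

PROOF. Every set $G$ of at least two states has a literal that is true on at least $|G|/(2n)$ and at most $|G|/2$ of its members. To see this, choose for each coordinate a literal that is true on at most half of $G$. At most one state falsifies all $n$ choices, so one of them is true on at least $(|G|-1)/n$ members.

Put $M=4^m$ and $C=4^{Mr}$. Starting from $L$, choose such a literal, remove the states on which it is true, and repeat $M$ times. At least half of the set survives each round, so this is possible. We obtain literals $z_1,\dots,z_M$ and removed sets $L_1,\dots,L_M$, each of size at least $|L|/(2^Mn)$. On $L_b$ we have $z_b=1$, and $z_a=0$ for $a<b$.

Shrink each $L_b$ by a factor of at most $2^M$ so that all $M$ literals are constant on it. Color each pair $b<a$ by the value of $z_a$ on $L_b$. Ramsey's theorem gives $m$ indices whose pairs all have one color. Color $1$ yields a chain.

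Color $0$ yields $m$ nonempty sets, on each of which its own literal is true and the other $m-1$ are false. For $r=1$ this is the required tree. For $r>1$ each set has size at least $4^{M(r-1)}n^{r-2}$, and we apply induction inside each of them. □

**Lemma 2.** *If $S(P)$ contains a chain of length $2^k$, then $\eta\le2^{-k}$.*

PROOF. Binary search identifies a state of the chain by querying $k$ literals, and every sequence of answers occurs. This decision tree partitions the cube into $2^k$ events. Each fixes at most $k$ coordinates and contains a member of $S(P)$, so each has probability at least $\eta$. □

Given an $(r,m)$-tree and a leaf with path $w_0,w_1,\dots,w_r$, define
$$Z_i(x)=z_{w_i}(x),\qquad p_i(x)=\frac1m\sum_{w\text{ child of }w_{i-1}}z_w(x),\qquad \bar p=\frac1r\sum_{i=1}^rp_i .$$
For a fixed leaf these are affine functions of $x$. At the state of that leaf, $Z_i=1$ and $p_i=1/m$.

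Now fix $x$ instead and choose the leaf uniformly at random, writing $\operatorname{avg}$ for the expectation. Then $p_i$ is determined by $w_{i-1}$, and it is the conditional mean of $Z_i$ given the path up to $w_{i-1}$.

**Lemma 3.** *For every $x$ and every continuous $g\ge0$ on $[0,1]$,*
$$\operatorname{avg}\,[Z_1\cdots Z_r\,g(\bar p)]\le\max_{0\le p\le1}p^rg(p).$$

PROOF. Let $W=\prod_iZ_i/p_i$, with $0/0=0$. Each factor has conditional mean at most $1$, so $\operatorname{avg}W\le1$. By the inequality of arithmetic and geometric means, $\prod_iZ_i=W\prod_ip_i\le W\bar p^{\,r}$. Multiply by $g(\bar p)$ and average. □

### 3.2. The cost of thresholding

**Theorem 4.** *Let $k\ge1$.*

1. *If $\eta\le2^{-k}$, then $\tau_k(n,\eta)\ge2^n$.*
2. *If $\eta>2^{-k}$, then $\tau_k(n,\eta)=\Theta(n^j)$, where $j$ is the largest integer in $[0,k/2]$ with $\lambda(k,j)\ge\eta$.*

PROOF. The uniform distribution gives part (1). In part (2), note that $j<k/2$.

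For the lower bound, let the bits be independent with mean $p=j/k$. A pattern on $k$ coordinates with $i\le j$ ones has probability $p^i(1-p)^{k-i}\ge\lambda(k,j)$. Hence $S(P)$ contains all $\binom nj$ states with $j$ ones.

For the upper bound, we first show that an $(r,m)$-tree in $S(P)$ with $0\le r\le k$ forces
$$\eta\le\Big(\frac m{m-1}\Big)^k\lambda(k,r).\tag{2}$$
This is trivial for $r=0$. Otherwise fix a leaf. Draw $k-r$ nodes independently and uniformly from the $r(m-1)$ siblings of the nodes on its path. Consider the event that all path literals are true and all drawn literals are false. It fixes at most $k$ coordinates and contains the state of the leaf, so its probability under $P$ is at least $\eta$.

If $x$ satisfies the path literals, then exactly $rm(1-\bar p)$ of the siblings have false literals. Averaging over the draws therefore gives
$$\eta\le\Big(\frac m{m-1}\Big)^{k-r}E_P\big[Z_1\cdots Z_r(1-\bar p)^{k-r}\big].$$
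Averaging over leaves and applying Lemma 3 proves (2).

Suppose now that $\tau_k(n,\eta)$ is not $O(n^j)$. By Lemmas 1 and 2, for every large $m$ some $S(P)$ contains a $(j+1,m)$-tree. If $j+1\le k/2$, letting $m\to\infty$ in (2) gives $\eta\le\lambda(k,j+1)$, contrary to the choice of $j$.

The remaining case is $k=2j+1$. Take two children $w,w'$ of the root. The literal $z_w$ is true on all states below $w$ and false on all states below $w'$. Both of its values have positive probability, and one has probability at most $1/2$. Condition $P$ on that value. The corresponding subtree is a $(j,m)$-tree in the threshold set of the conditional distribution, at order $k-1$ and level $2\eta$. Letting $m\to\infty$ in (2) gives $2\eta\le\lambda(2j,j)=2^{-(k-1)}$, again a contradiction. □

The theorem has a consequence in learning theory. Let $\mathcal C$ be a class of binary functions on a countable domain, with fractional clique numbers $\omega_k^*\le2^k$. By the duality theorem of [8], $1/\omega_k^*$ is the largest $\eta$ for which some random function agrees with each realizable sample of size $k$ with probability at least $\eta$. The *fractional clique dimension* is the largest $k$ with $\omega_k^*=2^k$.

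**Corollary 5.** *A class of finite fractional clique dimension $c$ induces $O(n^{\lfloor c/2\rfloor})$ patterns on any $n$ points, with a constant depending on the class. For every even $c\ge2$ this exponent is attained.*

PROOF. The patterns lie in a set $S(P)$ with $k=c+1$ and $\eta=1/\omega^*_k>2^{-k}$. Theorem 4 applies, with $j<(c+1)/2$.

For sharpness, take the indicators of subsets of $\mathbb N$ of size at most $j$. They induce $\Theta(n^j)$ patterns, so $c\ge2j$. Independent bits of mean $j/k$ show that $\omega_k^*\le1/\lambda(k,j)<2^k$ for all $k>2j$, so $c=2j$. □

## 4. Arbitrary selection rules

Thresholding tests a state against conjunctions. The optimal rule can use any nonnegative polynomial of degree at most $k$.

**Lemma 6.** *Let $(u^b)$ be a finite family in $S^*(P)$, and let $f_b$ be polynomials of degree at most $k$ that are nonnegative on the cube. If $f_b(u^b)\ge\beta$ for all $b$, and $\operatorname{avg}_bf_b(x)\le\gamma$ for all $x$, then $\eta\beta\le\gamma$.*

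PROOF. Choose $Q_b\sim_kP$ with $Q_b(u^b)\ge\eta$. Then $E_Pf_b=E_{Q_b}f_b\ge\eta\beta$. Average over $b$. □

**Lemma 7.** *Let $k\ge2$ and $r\ge1$. If $\sigma_k(n,\eta)$ is not $O(n^{r-1})$, then for every large $m$ some $S^*(P)$ contains an $(r,m)$-tree.*

PROOF. By Lemma 1 it suffices to bound the length of chains. Run binary search on a chain of length $2^s$, coding the answers by $\varepsilon\in\{\pm1\}^s$. Let $\chi_t$ be the $\pm1$ version of the $t$-th queried literal, which is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. The quadratic $f_\varepsilon=(\sum_t\varepsilon_t\chi_t)^2$ equals $s^2$ at the state with answers $\varepsilon$. At any fixed $x$ its average over $\varepsilon$ is $s$, since the cross terms cancel. Lemma 6 gives $s\le1/\eta$. □

### 4.1. Hiding a probable state

For $A\subseteq\{1,\dots,n\}$, let $1_A$ be the state whose ones are in $A$. We say that *$r$ ones can be hidden at level $\eta$* if there is a constant $J$ with the following property. For every $n\ge\max(k,r)$ there are distributions $Q_A$, one for each $A$ of size $r$, such that:

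- all $Q_A$ have the same marginals of order $k$;
- $Q_A(1_A)\ge\eta$;
- each $Q_A$ is a mixture of at most $J$ product distributions.

This implies $\sigma_k(n,\eta)\ge\binom nr$.

We construct these families from a problem that does not involve $n$. Let $\Gamma=\{0,1\}^r\times[0,1]$, with points $(y,p)$. Let $\mathcal H$ be the span of the functions
$$p^s\Big(\prod_{i\in I}y_i-p^{|I|}\Big),\qquad s+|I|\le k.\tag{3}$$
A *scheme* is a finitely supported distribution on $\Gamma$ under which all these functions have mean zero. Its *weight* is its mass at $(\mathbf1,0)$.

**Lemma 8.** *If a scheme of weight at least $\eta$ exists, then $r$ ones can be hidden at level $\eta$.*

PROOF. To sample from $Q_A$, draw $(y,p)$ from the scheme, write $y$ on $A$, and fill the other coordinates with independent bits of mean $p$. By (3), a product of $t\le k$ distinct coordinates has expectation $E[p^t]$, whatever $A$ is. These expectations determine the marginals of order $k$. The draw $(\mathbf1,0)$ produces $1_A$. □

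Call $F\in1+\mathcal H$ *admissible* if $F\ge0$ on $\Gamma$. Such an $F$ has total degree at most $k$. For each fixed $p$, it has mean $1$ when the $y_i$ are independent bits of mean $p$.

**Lemma 9.** *Let $0<\eta<1$. If $F(\mathbf1,0)\le1/\eta$ for all admissible $F$, then a scheme of weight at least $\eta$ exists.*

PROOF. Let $\Phi$ be the vector of the functions (3). It suffices to show that $-\frac\eta{1-\eta}\Phi(\mathbf1,0)$ lies in the convex hull of $\Phi(\Gamma)$, which is compact. If it does not, strict separation gives $H\in\mathcal H$ and a real $c$ such that
$$H(y,p)>-c>-\tfrac\eta{1-\eta}H(\mathbf1,0)\qquad\text{on }\Gamma.$$
Since $H(\mathbf0,0)=0$, we have $c>0$. Then $F=1+H/c$ is admissible and $F(\mathbf1,0)>1/\eta$, a contradiction. □

### 4.2. The gain over thresholding

The function $\lambda$ that governs thresholding also gives a lower bound for all rules, with $2r$ in place of $j$.

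**Theorem 10.** *Let $k,r\ge1$.*

1. *If $\eta\le\lambda(k+2r,2r)$, then $r$ ones can be hidden at level $\eta$. In particular $\sigma_k(n,\eta)\ge\binom nr$.*
2. *If $k\ge\max(2,r)$ and $\eta>\binom{\lfloor(k+r)/2\rfloor}{r}^{-2}$, then $\sigma_k(n,\eta)=O(n^{r-1})$.*

PROOF. For part (1), let $F$ be admissible and put $g(p)=F(\mathbf1,p)$. This polynomial has degree at most $k$. Since $F$ is nonnegative and has mean $1$ for each $p$, we have $0\le p^rg(p)\le1$ on $[0,1]$. For $0<\rho<1$ and complex $z$, set
$$p(z)=\frac{(1-\rho z)(1-\rho/z)}{(1+\rho)^2},\qquad \psi(z)=z^k\,g(p(z))\Big(\frac{1-\rho z}{1+\rho}\Big)^{2r}.$$
Then $\psi$ is a polynomial. On the unit circle, $p(z)=|1-\rho z|^2/(1+\rho)^2$ lies in $[0,1]$, and so $|\psi(z)|=p(z)^rg(p(z))\le1$. Since $p(\rho)=0$, the maximum principle gives
$$\rho^k(1-\rho)^{2r}g(0)=\psi(\rho)\le1.$$
Optimizing over $\rho$ yields $F(\mathbf1,0)\le1/\lambda(k+2r,2r)$. Lemmas 8 and 9 finish part (1).

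For part (2), let $\ell=\lfloor(k-r)/2\rfloor$ and take the Jacobi polynomial
$$h(p)=\sum_{i=0}^\ell(-1)^i\binom{\ell+r}{r+i}\binom\ell i\,p^i(1-p)^{\ell-i}.$$
It satisfies $p^rh(p)^2\le1$ on $[0,1]$, by the following standard argument. With $s=\sqrt p$ and $c=\sqrt{1-p}$, the number $s^rh(p)$ is the coefficient of $\zeta_1^\ell\zeta_2^{\ell+r}$ in
$$(c\zeta_1+s\zeta_2)^{\ell+r}(-s\zeta_1+c\zeta_2)^\ell .$$
In $L^2$ of the unit sphere of $\mathbb C^2$, distinct monomials are orthogonal. By unitary invariance, the displayed polynomial has the same norm as $\zeta_1^\ell\zeta_2^{\ell+r}$. Hence the coefficient has modulus at most $1$.

If $\sigma_k(n,\eta)$ is not $O(n^{r-1})$, Lemma 7 supplies $(r,m)$-trees for all large $m$. Attach to each leaf the polynomial $Z_1\cdots Z_r\,h(\bar p)^2$, of degree at most $r+2\ell\le k$. Lemmas 3 and 6 give $\eta\,h(1/m)^2\le1$. Letting $m\to\infty$ contradicts the hypothesis, because $h(0)=\binom{\ell+r}r$. □

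**Corollary 11.** *Let $\eta>2^{-k}$, and let $j$ be the exponent of the threshold rule in Theorem 4.*

1. *We always have $\sigma_k(n,\eta)=\Omega(n^{\lfloor j/4\rfloor})$.*
2. *If $k\ge17j^2$, then $\sigma_k(n,\eta)=\Omega(n^{\lceil j/2\rceil-1})$ and $\sigma_k(n,\eta)=O(n^{\lceil j/2\rceil})$.*
3. *Let $a>0$ be a non-integer, let $k$ be large in terms of $a$, and let $\eta=k^{-a}$. Then $j=\lfloor a\rfloor$ and $\sigma_k(n,\eta)=\Theta(n^{\lfloor a/2\rfloor})$.*

PROOF. Lower bounds with exponent at most zero are trivial. We use throughout that $\lambda(k+s,s)=\max_\rho\rho^k(1-\rho)^s$ decreases in $s$.

For part (1), by Theorem 10(1) it suffices to show that $\lambda(k+j/2,j/2)\ge\lambda(k,j)$. The logarithm of their ratio is $k\Delta(j/k)$, where
$$\Delta(x)=-x\ln x-(1-x)\ln(1-x)+\tfrac x2\ln\tfrac x2-(1+\tfrac x2)\ln(1+\tfrac x2).$$
We have $\Delta(0)=0$, $\Delta(1/2)=\ln(8/5^{5/4})>0$, and $\Delta''(x)=\frac1{x(2+x)}-\frac1{x(1-x)}<0$. So $\Delta\ge0$ on $[0,1/2]$.

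For part (2), put $U(t)=(ek/t)^t$. We use the elementary inequalities
$$e^{-t^2/N}(eN/t)^t\le\frac1{\lambda(N,t)}\le(eN/t)^t,\qquad U(t-1)\le\frac tk\,U(t)\quad(t\ge2).$$
For the lower bound we may assume $j\ge3$. Then
$$\frac1{\lambda(k+j-1,j-1)}\le e^{j^2/k}\,U(j-1)\le\frac jk\,e^{2j^2/k}\frac1{\lambda(k,j)}\le\frac1\eta .$$
Theorem 10(1) applies with $r=\lceil j/2\rceil-1$, since $2r\le j-1$.

For $j\le1$ the upper bound follows from $\sigma_k\le\tau_k$. For $j\ge2$ take $r=\lceil j/2\rceil+1$. Then $r\le j$ and $j+1\le2r-1\le k/2$, so
$$\frac1\eta<\frac1{\lambda(k,2r-1)}\le\frac{2r}k\,U(2r).$$
On the other hand, $r!\le e\sqrt r\,(r/e)^r$ gives
$$\binom{\lfloor(k+r)/2\rfloor}r^2\ge\frac{((k-r)/2)^{2r}}{r!^2}\ge\frac{1-2r^2/k}{e^2r}\,U(2r).$$
The last expression is at least $\frac{2r}kU(2r)$, because $k\ge17r^2>(2+2e^2)r^2$. Thus Theorem 10(2) applies.

For part (3), fix $t$ and $r$ and let $k\to\infty$. Then $\lambda(k,t)$ has order $k^{-t}$, and both levels in Theorem 10 have order $k^{-2r}$. Compare these with $k^{-a}$. □

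### 4.3. Small levels

For $\eta\le2^{-k}$ thresholding is exponential, but for $k\ge2$ the optimal rule remains polynomial.

**Theorem 12.** *Fix $k\ge2$ and $0<\delta<1$. Let $d=\lfloor k/2\rfloor$, let $\kappa=1$ for even $k$ and $\kappa=2$ for odd $k$, and put*
$$R=\frac14\Big(\frac{d!}{\kappa\eta}\Big)^{1/d}.$$
*Then $\sigma_k(n,\eta)$ is polynomially bounded in $n$ for every $\eta>0$. For every sufficiently small $\eta$, and all $n$ large in terms of $\eta$,*
$$n^{(1-\delta)R}\le\sigma_k(n,\eta)\le n^{(1+\delta)R}.$$

PROOF. We start with the upper bound. Suppose that $S^*(P)$ contains an $(r+1,m)$-tree with $r\ge d$. For fixed $x$, the variables $\xi_i=Z_i-p_i$ are martingale differences in $[-1,1]$ with conditional variance at most $1/4$. Let $e_{i,t}$ be the elementary symmetric polynomial of degree $t$ in $\xi_1,\dots,\xi_i$. From $e_{i,t}=e_{i-1,t}+\xi_ie_{i-1,t-1}$ we get
$$\operatorname{avg}e_{i,t}^2\le\operatorname{avg}e_{i-1,t}^2+\tfrac14\operatorname{avg}e_{i-1,t-1}^2 .$$
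By induction, $\operatorname{avg}e_{r,d}^2\le4^{-d}\binom rd$.

Apply Lemma 6 to $e_{r,d}^2$ if $k$ is even, and to $e_{r,d}^2(1+\xi_{r+1})$ if $k$ is odd. The extra factor is nonnegative and does not change the average. The value at the state of the leaf tends to $\kappa\binom rd^2$ as $m\to\infty$. With Lemma 7 we conclude that
$$\eta\,\kappa\,4^d\binom rd>1\quad\Longrightarrow\quad\sigma_k(n,\eta)=O(n^r).$$
Such an $r$ always exists, and the least one is asymptotic to $R$ as $\eta\to0$.

For the lower bound, first let $k=2d$. We claim that every sequence of admissible functions $F_r$, with $r\to\infty$, satisfies
$$\limsup_r\ r^{-d}F_r(\mathbf1,0)\le4^d/d!.\tag{4}$$
Averaging over permutations of $y$ preserves admissibility and the value at $(\mathbf1,0)$. We may therefore write $F_r=G_r(t,p)$, where $t=(\sum_iy_i-rp)/\sqrt r$ and $G_r$ is a polynomial of total degree at most $2d$.

Fix $p\in(0,1)$ and let the $y_i$ be independent with mean $p$. Then $t$ converges, with all its moments, to a centered Gaussian of variance $p(1-p)$. Also, every real number is a limit of attainable values of $t$. Suppose that $c_rG_r\to G$ coefficientwise along a subsequence, where $0\le c_r\to c$. It follows that $G(\cdot,p)$ is nonnegative on $\mathbb R$ and has Gaussian mean $c$, for every $p\in(0,1)$.

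If the coefficients of $G_r$ were unbounded, normalizing them would give a nonzero limit $G$ with $c=0$. Such a $G$ would vanish on $\mathbb R\times(0,1)$, which is impossible. So the coefficients are bounded, and
$$F_r(\mathbf1,0)=G_r(\sqrt r,0)=a_rr^d+O(r^{d-1/2}),$$
where $a_r$ is the coefficient of $t^{2d}$.

Take a subsequential limit $G$ of the $G_r$ along which $a_r$ tends to $a=\limsup a_r$. The polynomial $\phi(t)=G(t/2,1/2)$ is nonnegative and has mean $1$ under the standard Gaussian. By the bound on the total degree, its coefficient of $t^{2d}$ is $a4^{-d}$.

Let $\mathrm{He}_d$ be the monic Hermite polynomial, whose square has mean $d!$. Then $\phi-a4^{-d}\mathrm{He}_d^2$ has degree at most $2d-1$ and is nonnegative at the zeros of $\mathrm{He}_d$. Gauss quadrature on these zeros has positive weights and is exact in this degree. Hence $1-a4^{-d}d!\ge0$, which proves (4).

By Lemmas 8 and 9, $r$ ones can be hidden at order $2d$ and level $(1-o(1))\,d!/(4r)^d$.

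For $k=2d+1$, average each of these $Q_A$ with its image under complementing all bits. In $\pm1$ coordinates, this sets the odd moments to zero and preserves the even ones. The new distributions agree to order $2d+1$, and the level is at worst halved.

In both cases the level is $(1-o(1))\,\eta\,(R/r)^d$. For small $\eta$ we can thus take $r=\lceil(1-\delta)R\rceil+1$, and then $\binom nr\ge n^{(1-\delta)R}$ for large $n$. □

### 4.4. Boundedly many spikes

By Theorem 4, thresholding at order $k\ge2$ has bounded cost exactly when $\eta>\lambda(k,1)$, which is about $1/(ek)$. The optimal rule also has a critical level in closed form. Put
$$\theta_k=\frac1{c_k(k+1)^2},\qquad c_k=\begin{cases}1&k\text{ even},\\ \cos^2\frac{\pi}{2k+2}&k\text{ odd}.\end{cases}$$
The first value, $\theta_1=1/2$, is the constant observed in [1].

**Theorem 13.** *Let $k\ge1$. If $\eta>\theta_k$, then $\sigma_k(n,\eta)=O(1)$. If $\eta\le\theta_k$, then a single one can be hidden at level $\eta$, so $\sigma_k(n,\eta)\ge n$.*

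PROOF. Let $N=k+1$ and $q(p)=(1-T_N(1-2c_kp))/2$, where $T_N$ is the Chebyshev polynomial. Thus $q(p)=\sin^2N\varphi$ when $c_kp=\sin^2\varphi$. We have $0\le q\le1$ on $[0,1]$, with $q(0)=0$, $q(1)=1$ and $q'(0)=1/\theta_k$. Define
$$F(y,p)=1+(y-p)\,\frac{q(p)-p}{p(1-p)}.$$
The fraction is a polynomial of degree at most $k-1$. Moreover $F(1,p)=q(p)/p$ and $F(0,p)=(1-q(p))/(1-p)$. So $F$ is admissible for $r=1$, and $F(1,0)=1/\theta_k$.

On a $(1,m)$-tree, $F(Z_1,p_1)$ has average $1$. For $k\ge2$, Lemmas 6 and 7 therefore show that unbounded cost forces $\eta F(1,1/m)\le1$ for all large $m$, and hence $\eta\le\theta_k$. For $k=1$ the upper bound follows from Theorem 4.

For the lower bound, take the points $t_i=c_k^{-1}\sin^2(i\pi/2N)\in[0,1]$ for $0\le i\le k$. Let $b_i=1$ for even $i$ and $b_i=0$ for odd $i$. The divided-difference weights $\omega_i=1/\prod_{l\ne i}(t_l-t_i)$ annihilate all polynomials of degree less than $k$. Both $\omega_i$ and $b_i-t_i$ are nonzero with sign $(-1)^i$. Giving $(b_i,t_i)$ mass proportional to $\omega_i/(b_i-t_i)$ therefore defines a scheme.

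Since $q(t_i)=1-b_i$, the function $F$ vanishes at $(b_i,t_i)$ for every $i\ge1$. When $k$ is odd and $t_k=1$, this uses $F(0,1)=q'(1)=0$. As $F$ has mean $1$ under any scheme, the weight of this one is $1/F(1,0)=\theta_k$. Lemma 8 completes the proof. □

### 4.5. Error analysis

Each lower bound in this section hides $r$ ones for some $r$. We now check that these examples occur in DBNs, and that the product term in (1) cannot make up for the missed state.

**Proposition 14.** *Suppose that $r$ ones can be hidden at order $k$ and level $\eta$. Consider an algorithm that chooses fewer than $\binom nr$ spikes as a function of the marginals of order $k$, and then forms (1) with any weights $0\le B_H\le P$. There are binary DBNs, of in-degree bounded independently of $n$, on which it has*
$$\max_u|P(u)-B(u)|\ge\eta-o(1)$$
*at time $1$.*

PROOF. Let $\epsilon=n^{-1/2}$, and let $P_A$ be the mixture of $Q_A$ and the uniform distribution with weights $1-\epsilon$ and $\epsilon$. It is a mixture of at most $J+1$ products.

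Choose the initial means of the first $J+1$ variables so that the position of the first one among them has the mixing distribution. Make these variables the parents of every variable, and let each CPT use the selected component. The distribution at time $1$ is then $P_A$.

All the $P_A$ have the same marginals of order $k$, so they receive the same spike set $S$. Some state $u=1_A$ lies outside $S$. For large $n$ and each $i$, the states outside $S$ with $x_i\ne u_i$ have mass at least $\epsilon(1/2-|S|2^{-n})\ge\epsilon/4$. Hence $M_H(i,u_i)\le1-\epsilon/4$, and $B(u)\le(1-\epsilon/4)^n\to0$. But $P_A(u)\ge(1-\epsilon)\eta$. □

## 5. Discussion

We have found the cost of HFF's selection rule at every order and level, and bounded what any replacement can gain from the same information. When $\eta>2^{-k}$ and $k\ge17j^2$, the best replacement halves the exponent, up to an additive one.

The upper bounds of Section 4 can be attained in polynomial time for fixed $k$, $K$ and rational $\eta$, given rational marginals. Each proof needs only one sufficiently large $m$, so its trees and chains involve a bounded number $w$ of coordinates. It therefore also bounds the set of states that pass the test defining $S^*$ on every set of at most $w$ coordinates. Each such test is a linear program of constant size. The set can be listed by extending prefixes one coordinate at a time, since the same bound holds for the prefixes. The constants come from Ramsey's theorem and are far too large for practical use.

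Our upper bounds concern finding the probable states. They do not by themselves bound the error of the resulting belief state. Our lower bounds concern rules that see only marginals, and an algorithm that samples from the CPTs is not subject to them. Thus, for $\eta\le\theta_k$, an improvement of HFF must use information beyond the marginals of order $k$ if it is to catch every state of probability $\eta$ with a number of spikes independent of $n$.

We have not determined the optimal exponent for all pairs $(k,\eta)$. For thresholding it is always an integer. Whether the same holds for the optimal rule at every order remains open.

## References

[1] S. K. Palaniappan, S. Akshay, B. Liu, B. Genest, P. S. Thiagarajan, A hybrid factored frontier algorithm for dynamic Bayesian networks with a biopathways application, IEEE/ACM Transactions on Computational Biology and Bioinformatics 9 (2012).

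[2] B. Liu, D. Hsu, P. S. Thiagarajan, Probabilistic approximations of ODEs based bio-pathway dynamics, Theoretical Computer Science 412 (2011) 2188–2206.

[3] K. P. Murphy, Y. Weiss, The factored frontier algorithm for approximate inference in DBNs, in: Uncertainty in Artificial Intelligence, 2001, pp. 378–385.

[4] X. Boyen, D. Koller, Tractable inference for complex stochastic processes, in: Uncertainty in Artificial Intelligence, 1998, pp. 33–42.

[5] M. Pichené, S. K. Palaniappan, E. Fabre, B. Genest, Modeling variability in populations of cells using approximated multivariate distributions, IEEE/ACM Transactions on Computational Biology and Bioinformatics 17 (2020).

[6] N. Sauer, On the density of families of sets, Journal of Combinatorial Theory A 13 (1972) 145–147.

[7] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific Journal of Mathematics 41 (1972) 247–261.

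[8] N. Alon, S. Moran, H. Schefler, A. Yehudayoff, A unified characterization of private learnability via graph theory, arXiv:2304.03996.

[9] J. Balogh, B. Bollobás, Unavoidable traces of set systems, Combinatorica 25 (2005) 633–643.

[10] S. Hanneke, A. Shaeiri, Shattering, stars, and thresholds, arXiv:2612.37345.

[11] S. Bhaskar, Thicket density, Journal of Symbolic Logic 86 (2021).

[12] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, in: CRYPTO, 2016.

[13] R. Peled, A. Yadin, A. Yehudayoff, The maximal probability that k-wise independent bits are all 1, Random Structures and Algorithms 38 (2011).

[14] E. B. Saff, R. S. Varga, The sharpness of Lorentz's theorem on incomplete polynomials, Transactions of the American Mathematical Society 249 (1979).

[15] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Computational Complexity 4 (1994) 301–313.

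[16] L. K. Grover, A fast quantum mechanical algorithm for database search, in: Symposium on Theory of Computing, 1996, pp. 212–219.
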